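# Null players and the value of cooperative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hodge-Shapley value divides the gains from cooperation by averaging each player's marginal values along a random walk. It is defined on every finite connected weighted graph, but Lim's characterization of it is confined to the hypercube.

We show that, with at least three players, efficiency, marginality and a null-player property, imposed on all such graphs, determine this value for every pair of initial and terminal states. Linearity is not assumed, and continuity in the weights is assumed only when irrational weights are admitted. The same axioms determine a unique value for finite Markov chains with one recurrent class, reversible or not. We then drop efficiency. On undirected graphs, every linear continuous rule with the null-player property is given by a single function of the Laplacian, the same for all graphs. Those that are also monotone on coalition games are exactly the time-weighted stochastic path integrals. The method also gives an ordinal characterization of least squares ranking for real-valued comparisons on connected graphs.

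## 1. Introduction

The authority of the Shapley value comes from a uniqueness theorem. Shapley (1953) showed that a few requirements, none of which mentions probability, force each player to receive her average marginal value over random orders of arrival. Young (1985) removed linearity from the requirements. Dubey, Neyman and Weber (1981) described the rules that remain when efficiency is removed.

Stern and Tettenhorst (2019) found that the Shapley value solves a Poisson equation on the hypercube of coalitions. Lim (2022) identified the solution with an expected path integral. He extended it to arbitrary networks of cooperative states, obtaining the Hodge-Shapley value.

The axioms did not extend with the formula. Lim characterizes the value on the unweighted hypercube by five properties, including a reflection identity, and declines to give them a normative justification. He cautions that general networks may admit no analogous characterization (Lim, 2022, Remarks 4.1 and 4.2). He concludes by proposing path integrals as a replacement for the axiomatic method. The difficulty is that Shapley's argument uses the symmetries of the hypercube, and a typical network has none.

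The objective of this paper is to derive the path integral from axioms on general networks. The role of symmetry passes to the null-player property: a player who affects neither the worth nor the opportunities of the others can be removed without changing their payoffs. We prove three main results, all for finite state spaces.

1. With at least three players, efficiency, marginality and the null-player property characterize the Hodge-Shapley value on the class of connected undirected networks. If irrational weights are admitted, we add continuity in the weights.
2. Under the same conditions, the axioms characterize a value on the class of Markov chains with one recurrent class. It is the path integral corrected for its long-run drift. Shapley's formula and Lim's formula for reversible chains are special cases.
3. On undirected networks, every linear continuous rule with the null-player property is a function of the Laplacian, even without efficiency. Monotonicity on coalition games then makes it a time-weighted path integral.

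The idea behind the first result is that a large network can have several quotients. We construct an extension of the given network in which a flow around a cycle splits into two flows. Each is pulled back from a quotient where the initial and terminal states coincide, and so each earns nothing. This yields Kirchhoff's voltage law, and efficiency supplies the current law.

The paper is organized as follows. Section 2 reviews the Hodge-Shapley value, and Section 3 characterizes it. Section 4 treats irreversible processes, Section 5 rules without efficiency, and Section 6 ranking. Section 7 concludes, and Section 8 contains the longer proofs.

## 2. Review of the Shapley value and the Hodge-Shapley value

Let $N=\{1,\dots,n\}$ be the set of players. A coalition game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The Shapley value pays player $i$ the expectation of $v(R\cup\{i\})-v(R)$, where $R$ is the set of her predecessors in a uniformly random order.

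**Theorem 2.1** (Young, 1985). *The Shapley value is the only efficient and symmetric rule on coalition games under which each player's payoff depends only on her own marginal values.*

A *network* $G=(\mathcal V,\lambda)$ is a finite nonempty set of states with weights $\lambda(x,y)=\lambda(y,x)\ge0$ and $\lambda(x,x)=0$. The pairs of positive weight are the edges, and the resulting graph must be connected. A *flow* is a real function on oriented edges with $f(y,x)=-f(x,y)$. We fix a reference orientation for each edge $e$, and write $\chi_e$ for the flow equal to $1$ on $e$ and $0$ on the other edges. The gradient, divergence and Laplacian are
$$
\mathrm du(x,y)=u(y)-u(x),\qquad \mathrm d^*f(x)=\sum_y\lambda(x,y)f(y,x),\qquad \mathrm L=\mathrm d^*\mathrm d .
$$
For every flow $f$, Poisson's equation $\mathrm Lu=\mathrm d^*f$ has a solution $u_f$, unique up to a constant. This gives the Hodge decomposition
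$$
f=\mathrm du_f+z,\qquad \mathrm d^*z=0. \tag{2.1}
$$

A *game* $\Gamma$ consists of a network, a worth function $v:\mathcal V\to\mathbb R$, and an owner in $N$ for each edge. The owner is the player who makes that transition. A player may own no edge. The marginal value of player $i$ is the flow $\partial_iv$ equal to $\mathrm dv$ on her edges and $0$ elsewhere. For an initial state $S$ and a terminal state $T$, the *Hodge-Shapley value* is
$$
\Phi^{\rm HS}_i(\Gamma;S,T)=u_{\partial_iv}(T)-u_{\partial_iv}(S). \tag{2.2}
$$
Coalition games live on the *coalition graph*. Its states are the subsets of $N$, and each edge $(R,R\cup\{i\})$ has weight $1$ and owner $i$.

**Theorem 2.2** (Stern and Tettenhorst, 2019; Lim, 2022). *On the coalition graph, $\Phi^{\rm HS}(\Gamma;\emptyset,N)$ is the Shapley value. On any network, let $(Y_t)$ be the random walk from $S$ with transition probabilities proportional to $\lambda$, and let $\tau$ be the time of its first visit to $T$. Then*
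$$
u_f(T)-u_f(S)=\mathbb E\sum_{t=1}^{\tau}f(Y_{t-1},Y_t).
$$

Equivalently, (2.2) weights each marginal value by the unit electric current from $S$ to $T$ through its edge.

**Example 2.1** (Glove game with a precedence constraint). Player 1 has a left glove, players 2 and 3 have right gloves, and a pair is worth $1$. Suppose that player 3 takes part only when player 1 does. The six feasible coalitions form a ladder whose three rungs belong to player 2. The unit current from $\emptyset$ to $N$ puts $\frac25,\frac15,\frac25$ on the rungs, which gives $\Phi^{\rm HS}=(\frac25,\frac15,\frac25)$.

Averaging over the three feasible orders, as in Faigle and Kern (1992), gives $(\frac13,\frac13,\frac13)$. Both rules are efficient and use only marginal values. No two players are interchangeable, so symmetry cannot decide between them.

## 3. A characterization of the value on general networks

Let $\Lambda$ be one of the sets $\{1\}$, $\mathbb N$, $\mathbb Q_{>0}$, $\mathbb R_{>0}$, and consider all networks whose positive weights lie in $\Lambda$. An *allocation rule* assigns a vector $\Phi(\Gamma;S,T)\in\mathbb R^n$ to every game on such a network and every pair of states, with $\Phi(\Gamma;S,S)=0$. It is *continuous* if it is continuous in the positive weights when the edge set and all other data are fixed.

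We first describe the removal of a null player.

**Definition 3.1.** A *reduction* $\rho:G'\to G$ is a surjection $\mathcal V'\to\mathcal V$ with the following properties.

- **(R1)** For every $p\in\mathcal V'$ and every $y\neq\rho(p)$, we have $\sum_{q\in\rho^{-1}(y)}\lambda'(p,q)=\lambda(\rho(p),y)$.
- **(R2)** Every fiber $\rho^{-1}(y)$ induces a connected subgraph of $G'$.

The pullback $\rho^*f$ of a flow equals $f(\rho(p),\rho(q))$ on an edge $(p,q)$ between different fibers, and $0$ inside fibers. By (R1),
$$
\mathrm d(u\circ\rho)=\rho^*\mathrm du,\qquad \mathrm d^*\rho^*f=(\mathrm d^*f)\circ\rho. \tag{3.1}
$$

Let $\Gamma$ be a game on $G$ in which player $k$ owns no edge. Its *null extension* by $k$ along $\rho$ is the game $\Gamma'$ on $G'$ with worth $v\circ\rho$. In it, $k$ owns the edges inside fibers, and every other edge has the same owner as its image.

Thus the fibers are exactly the classes of states among which $k$ can move on her own. Her moves change neither the worth nor the rate at which another player can move to another class. Contracting her edges returns $\Gamma$.

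Our axioms are the following.

**A1** (efficiency): $\sum_i\Phi_i(\Gamma;S,T)=v(T)-v(S)$.

**A2** (marginality): If player $i$ has the same flow $\partial_iv$ in two games on the same network, then she has the same payoff in both, for every $S$ and $T$.

**A3** (null-player): If $\Gamma'$ is a null extension of $\Gamma$ by $k$ along $\rho$, then $\Phi_i(\Gamma';p,q)=\Phi_i(\Gamma;\rho(p),\rho(q))$ for all $i\ne k$ and $p,q\in\mathcal V'$.

A2 is Young's condition, where the two games may also differ in who owns the edges. A3 is a network form of the null player out property of Derks and Haller (1999). For the map $R\mapsto R\setminus\{k\}$ between coalition graphs it gives Lim's null-player property. For a bijective $\rho$ it says that the names of the states are irrelevant.

**Theorem 3.2.** *Let $n\ge3$. If $\Lambda$ is $\{1\}$, $\mathbb N$ or $\mathbb Q_{>0}$, the Hodge-Shapley value is the unique allocation rule satisfying* A1–A3. *If $\Lambda=\mathbb R_{>0}$, it is the unique continuous one.*

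In particular, the axioms imply linearity, symmetry between players, Lim's reflection property, and the transition identity $\Phi(\Gamma;S,T)+\Phi(\Gamma;T,U)=\Phi(\Gamma;S,U)$.

The theorem rests on two lemmas, proved in Section 8. The first passes from games to flows.

**Lemma 3.3.** *Let $n\ge3$ and let $\Phi$ satisfy* A1–A3. *There are additive real functions $\Psi^G_{S,T}$ on flows such that $\Phi_i(\Gamma;S,T)=\Psi^G_{S,T}(\partial_iv)$ and $\Psi^G_{S,T}(\mathrm dv)=v(T)-v(S)$. Moreover,*
$$
\Psi^G_{S,S}=0,\qquad \Psi^{G'}_{p,q}(\rho^*f)=\Psi^G_{\rho(p),\rho(q)}(f)\quad\text{for every reduction }\rho:G'\to G. \tag{3.2}
$$

The second is the main step. A *system of ties* is a family of sets $Z^G_{S,T}$ of flows, one for each network and pair of states, such that:

- **(Z1)** each $Z^G_{S,T}$ is closed under addition;
- **(Z2)** $Z^G_{S,S}$ contains every flow on $G$;
- **(Z3)** for every reduction, $\rho^*f\in Z^{G'}_{p,q}$ if and only if $f\in Z^G_{\rho(p),\rho(q)}$.

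**Lemma 3.4.** *Let $\Lambda$ be $\{1\}$, $\mathbb N$ or $\mathbb Q_{>0}$. In any system of ties, every flow $z$ on $G$ with $\mathrm d^*z=0$ belongs to $Z^G_{S,T}$ for all $S,T$.*

*Proof of Theorem 3.2.* The value (2.2) satisfies A1 because $\sum_i\partial_iv=\mathrm dv$, and A2 by definition. In a null extension the marginal value of $i$ is $\rho^*\partial_iv$. By (3.1) we may take $u_{\rho^*f}=u_f\circ\rho$, which proves A3. Continuity holds because $\mathrm L$ is invertible on functions of sum zero.

Conversely, let $\Phi$ satisfy the axioms, and suppose first that $\Lambda\neq\mathbb R_{>0}$. The kernels of the functions $\Psi^G_{S,T}$ form a system of ties. Lemma 3.4 and (2.1) give
$$
\Psi^G_{S,T}(f)=\Psi^G_{S,T}(\mathrm du_f)=u_f(T)-u_f(S).
$$
If $\Lambda=\mathbb R_{>0}$, restrict $\Phi$ to rational weights and use continuity. ∎

A3 lets the other players' moves alter the null player's position within a fiber. She cannot affect them, but they may affect her. The next example shows that this feature is needed.

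**Example 3.1** (Shortest paths). Pay each player her total marginal value, averaged over the paths from $S$ to $T$ with the fewest edges. On the coalition graph with $S=\emptyset$, this is the Shapley value of the subgame on $T$. The rule satisfies A1 and A2. It also satisfies A3 for projections of Cartesian products, since all shortest paths then have equally many shortest lifts.

Now take the coalition graph of players 1 and 2, and give the null player a position $j\in\{1,2,3,4\}$, which she changes in steps of one. Let the other moves preserve $j$, except that the move between $\{2\}$ and $\{1,2\}$ replaces $j$ by $5-j$. The only shortest path from $(\emptyset,1)$ to $(\{1\},4)$ passes through $\{2\}$ and $\{1,2\}$. Player 1 therefore receives $v(\{1,2\})-v(\{2\})$, whereas without the null player she receives $v(\{1\})$.

**Remark 3.1** (The hypotheses). The zero rule violates only A1, and the shortest path rule violates only A3.

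For A2, let $\mathrm L_j$ be the Laplacian of the edges of player $j$. Pay $i$ the amount $u_i(T)-u_i(S)$, where $(\sum_j\mathrm L_j^2)u_i=\mathrm L_i^2v$. This rule satisfies A1 and A3 by the argument used for (2.2). On a triangle with three different owners it is the Hodge-Shapley value for the squared weights. Hence it differs from (2.2) when $\Lambda\ne\{1\}$.

If $n=2$, one player owns every edge of the game $\Gamma$ in A3. The shortest path rule then satisfies all three axioms, so $n\ge3$ is necessary. Two-player games are covered by adding a third player who owns no edge.

**Remark 3.2** (Restricted cooperation and Kirchhoff's laws). The description of efficient marginal values by flows, of which Lemma 3.3 is a version, goes back to Weber (1988); see also Aguilera, Di Marco and Escalante (2010).

The closest precursor of Theorem 3.2 is due to Lange and Grabisch (2009). They obtain the electrical allocation at the grand coalition of a regular set system, using a new symmetry axiom that corresponds to the voltage law. Here the voltage law is derived, on arbitrary networks and between arbitrary states. In return, our axioms are imposed on a whole class of networks. Forré and Jansma (2025) characterize a different value on acyclic multigraphs, through axioms on the Möbius transform.

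**Remark 3.3** (Lumping). Condition (R1) is lumpability (Kemeny and Snell, 1960), also studied through equitable partitions and graph fibrations (Boldi and Vigna, 2002). The identities (3.1) are standard there. Our results go in the converse direction, in the spirit of the characterization of Fisher information by invariance under Markov maps (Čencov, 1982).

## 4. Irreversible cooperative processes

We now drop the symmetry of $\lambda$. An ordered pair $(x,y)$ with $\lambda(x,y)>0$ is a *move*. A *directed network* is required to be *rooted*, meaning that some state can be reached from every state. Equivalently, the continuous-time Markov chain $(X_t)$ with jump rates $\lambda$ has one recurrent class. Let $\pi$ be its stationary law.

Each move has its own owner, and a flow is any real function on moves. In (R2) we require each fiber, with its internal moves, to be rooted. The other definitions and the axioms are unchanged. For a flow $f$, put
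$$
\mathrm Df(x)=\sum_y\lambda(x,y)f(x,y),\qquad \kappa(f)=\sum_x\pi(x)\,\mathrm Df(x).
$$
Let $\mathcal I_t(f)$ be the sum of $f$ over the jumps of the chain up to time $t$. Then $\mathrm Df(x)$ is the expected rate of contribution at $x$, and $\kappa(f)$ is its long-run average.

**Theorem 4.1.** *Let $n\ge3$, and require continuity if $\Lambda=\mathbb R_{>0}$. On rooted directed networks exactly one allocation rule satisfies* A1–A3. *It is*
$$
\Phi_i(\Gamma;S,T)=\lim_{t\to\infty}\Big(\mathbb E_S\,\mathcal I_t(\partial_iv)-\mathbb E_T\,\mathcal I_t(\partial_iv)\Big). \tag{4.1}
$$
*If $T$ is recurrent and $\tau=\inf\{t\ge0:X_t=T\}$, then*
$$
\Phi_i(\Gamma;S,T)=\mathbb E_S\big[\mathcal I_\tau(\partial_iv)-\kappa(\partial_iv)\,\tau\big]. \tag{4.2}
$$
*The same holds with "rooted" replaced by "strongly connected" throughout.*

**Example 4.1.** If $T$ is absorbing, then $\kappa=0$ and (4.2) is the plain path integral. On the coalition graph with joining moves only, each at rate $1$, the players arrive in uniformly random order. For $S=\emptyset$ and $T=N$ we recover Shapley's formula. If $\lambda$ is symmetric and opposite moves have the same owner, then again $\kappa(\partial_iv)=0$, and we recover Lim's formula.

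**Remark 4.1** (The role of reversibility). Lim (2022, Section 6) proposes the uncorrected integral $\mathbb E_S\,\mathcal I_\tau(\partial_iv)$ for general processes. On strongly connected networks this rule is continuous and satisfies A1 and A2, so Theorem 4.1 shows that it violates A3.

Suppose that opposite moves always have the same owner. A player who owns just the moves between $x$ and $y$ has
$$
\kappa(\partial_iv)=\big(\pi(x)\lambda(x,y)-\pi(y)\lambda(y,x)\big)\big(v(y)-v(x)\big).
$$
Hence, on a strongly connected network, the uncorrected integral agrees with the axiomatic value for all such games exactly when the chain is reversible.

**Remark 4.2** (Markovian coalition processes). Faigle and Grabisch (2012) axiomatize the value of a single sequence of coalitions, and define the value of a process by taking expectations. In Theorem 4.1 the expectation is part of the conclusion. The quantity (4.1) is a difference of biases in the sense of average-reward dynamic programming (Puterman, 1994).

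## 5. Values without efficiency

Lim (2022, Section 6) also considers a principal who pays agents whose marginal values are arbitrary flows. Efficiency is then no longer required. We determine the admissible rules in this setting, for undirected networks with $\Lambda=\mathbb R_{>0}$.

A *flow rule* is a family of linear functionals $\Psi^G_{S,T}$ on flows that is continuous in the weights and has the null-player property (3.2).

For a finite set $M$ and positive numbers $(\lambda_j)_{j\in M}$, consider the graph on $2^M$ in which each edge $(R,R\cup\{j\})$ has weight $\lambda_j$. A flow rule is *monotone on coalition games* if, on every such graph,
$$
\Psi_{\emptyset,T}\big(\chi_{(R,R\cup\{i\})}\big)\ge0\qquad\text{for } i\in T\subseteq M,\ R\subseteq M\setminus\{i\}.
$$
That is, a member of the terminal coalition whose marginal values are all nonnegative is not charged.

**Theorem 5.1.** *On connected undirected networks with real weights, the following hold.*

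(i) *The flow rules are exactly the families*
$$
\Psi^G_{S,T}(f)=w(T)-w(S),\qquad w=\gamma(\mathrm L)\,\mathrm d^*f, \tag{5.1}
$$
*where $\gamma:(0,\infty)\to\mathbb R$ is continuous and does not depend on the network. Here $\gamma(\mathrm L)$ acts on functions of sum zero.*

(ii) *A flow rule is monotone on coalition games if and only if*
$$
\Psi^G_{S,T}(f)=\int_{[0,\infty)}\Big(\mathbb E_S\,\mathrm Df(X_t)-\mathbb E_T\,\mathrm Df(X_t)\Big)\,\nu(dt) \tag{5.2}
$$
*for a nonnegative measure $\nu$, independent of the network, whose Laplace transform is finite on $(0,\infty)$.*

(iii) *A flow rule is the Hodge-Shapley rule $f\mapsto u_f(T)-u_f(S)$ if and only if $\Psi_{S,T}(\mathrm dv)=v(T)-v(S)$ on all two-state networks. In that case $\nu$ is Lebesgue measure.*

The definition of a flow rule allows any dependence on the graph and does not presuppose a potential $w$. Part (i) shows that the rule is nevertheless determined by two-state networks. Under monotonicity, the only remaining choice is the weight given to a contribution made at time $t$.

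**Remark 5.1** (Semivalues). Dubey, Neyman and Weber (1981) show that a semivalue weights the marginal value at a coalition of size $r$ by $\int a^r(1-a)^{n-1-r}\,\xi(da)$, for a probability measure $\xi$ on $[0,1]$. Part (ii) is a network counterpart. On the coalition graph from $\emptyset$ to $N$, formula (8.6) below shows that (5.2) has the weights
$$
\int e^{-2t}\big[a_t^r(1-a_t)^{n-1-r}+(1-a_t)^ra_t^{n-1-r}\big]\,\nu(dt),\qquad a_t=\tfrac12(1-e^{-2t}).
$$
Their mixing parameter thus corresponds to time in the cooperative process.

## 6. Least squares ranking

Let the states be objects to be ranked. Let $\lambda(x,y)$ be the number of comparisons between $x$ and $y$, so that $\Lambda=\mathbb N$. Let $f(x,y)\in\mathbb R$ be the average margin of $y$ over $x$. A *ranking rule* assigns a weak order on $\mathcal V$ to every pair $(G,f)$. Least squares ranking, or HodgeRank (Jiang, Lim, Yao and Ye, 2011), orders the objects by $u_f$. Consider three ordinal conditions.

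**B1** (exact data): If $f=\mathrm dv$, the objects are ordered by $v$.

**B2** (adding a tie): If $S$ and $T$ are tied under $g$, their relative rank under $f+g$ is the same as under $f$.

**B3** (merging): For a reduction $\rho$, the relative rank of $p$ and $q$ under $\rho^*f$ is that of $\rho(p)$ and $\rho(q)$ under $f$.

In B3 each fiber is a group of objects, linked by drawn comparisons, whose members have identical records against every other group.

**Theorem 6.1.** *For real-valued comparisons on connected networks with integer weights, least squares ranking is the unique ranking rule satisfying* B1–B3.

*Proof.* Least squares ranking satisfies B1 by definition, B2 by linearity, and B3 by (3.1).

Given any rule satisfying B1–B3, let $Z^G_{S,T}$ be the set of flows under which $S$ and $T$ are tied. Then B2, reflexivity and B3 give (Z1), (Z2) and (Z3). By Lemma 3.4, all objects are tied under the flow $z$ in (2.1). By B2, the flows $f$ and $\mathrm du_f$ give the same ranking. By B1, this is the order of $u_f$. ∎

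**Remark 6.1** (Earlier characterizations). For complete, equally weighted comparisons, least squares ranking is the Borda or row sum rule. Young (1974) characterized that rule by showing that cycles produce ties, and Lemma 3.4 follows this strategy where his symmetry argument is unavailable. Csató (2019a) characterizes the least squares scores for complete comparison matrices, and Csató (2019b) discusses the difficulty of the general domain.

The score differences of the row sum and of Chebotarev's (1994) generalized row sum also have the form (5.2), up to scale. They correspond to a point mass at $0$ and to an exponential density.

## 7. Conclusion

For finite Markovian cooperation with one recurrent class and at least three players, the axiomatic and path-integral approaches select the same value, once the integral is corrected for drift. On undirected networks the null-player property also explains the appearance of the Laplacian, since every linear continuous rule with that property is a function of it. We have not classified the rules without efficiency on directed networks. We have also not treated infinite state spaces or non-Markovian processes.

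## 8. Proofs of Lemmas 3.3 and 3.4 and Theorems 4.1 and 5.1

If a surjection onto a connected graph satisfies (R1) and (R2), its domain is connected, because paths can be lifted. The same holds for rooted and for strongly connected graphs. All extensions constructed below therefore belong to the class under consideration.

### Proof of Lemma 3.3

Fix $G,S,T$. By A2 we can write $\Phi_i=a_i(\partial_iv)$, where $a_i$ is defined on the flows $\mathbf 1_F\,\mathrm dv$ with $F$ a set of edges.

Give every edge to a player $k\ne i$ and take $v=0$. This game is a null extension of a one-state game along the constant map. Hence $a_i(0)=0$, by A3 and the normalization $\Phi(\Gamma;S,S)=0$.

Give $F$ to $i$ and its complement to $j\neq i$. Then A1 reads
$$
a_i(\mathbf 1_F\mathrm dv)+a_j(\mathbf 1_{F^c}\mathrm dv)=v(T)-v(S).
$$
Any two players can be compared with the same third player $j$, so $a_i=a$ does not depend on $i$. Next give disjoint sets $F,F'$ to two players and the remaining edges to a third. Comparison with the last display yields
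$$
a(\mathbf 1_{F\cup F'}\mathrm dv)=a(\mathbf 1_F\mathrm dv)+a(\mathbf 1_{F'}\mathrm dv).
$$
Put $\psi_e(t)=a(t\chi_e)$, and define $\Psi^G_{S,T}(f)=\sum_e\psi_e(f(e))$ for every flow $f$. This function extends $a$. It equals $v(T)-v(S)$ on $\mathrm dv$, and it vanishes if $S=T$.

Consider a game in which $i$ owns only $e$, a second player owns the rest, and $\mathrm dv(e)=t$. A3, with a third player as $k$, gives the invariance in (3.2) for $f=t\chi_e$. Pullbacks of distinct edges have disjoint supports. Summing over $e$ therefore gives the invariance for all $f$.

It remains to show that $\psi_e$ is additive. Let $e=(x,y)$ and $v_{s,t}=s\mathbf 1_y-t\mathbf 1_x$. Apply the mixed difference $h(s,t)-h(s,0)-h(0,t)+h(0,0)$ to both sides of
$$
\sum_{e'}\psi_{e'}\big(\mathrm dv_{s,t}(e')\big)=v_{s,t}(T)-v_{s,t}(S).
$$
The right side is linear, and every term with $e'\neq e$ depends on at most one of $s,t$. What remains is $\psi_e(s+t)-\psi_e(s)-\psi_e(t)=0$. ∎

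### Proof of Lemma 3.4

The zero flow is a tie, by (Z2) and (Z3) for the constant map.

**Step 1: equal weights.** Write each weight as $\lambda(e)=m_e\varepsilon$, with $m_e\in\mathbb N$ and $\varepsilon\in\Lambda$, and choose $m\ge\max_em_e$. On $\mathcal V\times\mathbb Z_m$, join $(x,c)$ to $(y,c+j)$ for each edge $e=(x,y)$ in its reference orientation and each $0\le j<m_e$. Also join all pairs of states with the same first coordinate. Give every edge weight $\varepsilon$.

The projection to $G$ is a reduction. By (3.1) and (Z3), we may assume that all weights equal $\varepsilon$. All edges constructed below have this weight.

**Step 2: one cycle.** A divergence-free flow is now a finite sum of flows $tz_C$, where $t\in\mathbb R$ and $z_C$ is the unit flow around a simple cycle $C$. By (Z1) it suffices to treat these.

The projection from the Cartesian product of $G$ with a single edge is a reduction. It pulls $z_C$ back to the sum of two cycle flows, one in each layer. Deleting the edges of either cycle leaves the product connected. We may therefore assume that the graph $G-C$, obtained by deleting the edges of $C$ and keeping all states, is connected.

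**Step 3: three reductions of one network.** Define $H$ on $\mathcal V\times\mathbb Z_5\times\mathbb Z_5$ by joining $(x,a,b)$ to

- (a) $(y,\,a+z_C(x,y),\,b)$, for every neighbor $y$ of $x$;
- (b) $(x,a,b\pm1)$, if $x$ is not on $C$;
- (c) $(x,a\pm1,b\pm1)$, for all four choices of signs.

This relation is symmetric because $z_C$ is a flow. The map $\rho(x,a,b)=x$ satisfies (R1). Its fibers are connected because $(1,1)$ and $(1,-1)$ generate $\mathbb Z_5^2$. So $\rho$ is a reduction.

Let $K_5$ be the complete graph on $\mathbb Z_5$, and put $\beta_\pm(x,a,b)=a\pm b$. We claim that both maps are reductions $H\to K_5$. Fix one of them, $\beta$.

At each state, exactly one edge raises $\beta$ by $1$ and exactly one lowers it by $1$. These are the two edges (a) along $C$ if $x$ is on $C$, and the two edges (b) otherwise. Among the edges (c), one raises $\beta$ by $2$, one lowers it by $2$, and two preserve it. The remaining edges (a) also preserve it. This proves (R1).

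In the coordinates $(x,a)$, each fiber of $\beta$ is the Cartesian product of $G-C$ with a 5-cycle. This proves (R2).

Let $\zeta$ be the flow on $K_5$ with $\zeta(c,c\pm1)=\pm1$ and $\zeta(c,c\pm2)=0$. The two pullbacks of $\zeta$ both equal $z_C$ on the edges (a). They are opposite on the edges (b), and they vanish on the edges (c). Therefore
$$
\rho^*(tz_C)=\beta_+^*\big(\tfrac t2\zeta\big)+\beta_-^*\big(\tfrac t2\zeta\big). \tag{8.1}
$$

Take $p=(S,0,0)$ and $q=(T,0,0)$. Both $\beta_+$ and $\beta_-$ send $p$ and $q$ to the same state $0$. By (Z2) and (Z3), both terms on the right of (8.1) lie in $Z^H_{p,q}$. By (Z1) so does their sum, and (Z3) gives $tz_C\in Z^G_{S,T}$. ∎

### Proof of Theorem 4.1

**Existence and the formulas.** The operator $\mathrm{Dd}$ is the generator of the chain. Its kernel consists of the constants, and its range of the functions with $\pi$-mean zero. Hence every flow can be written as
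$$
f=\mathrm du+z,\qquad \mathrm Dz\ \text{constant}. \tag{8.2}
$$
The constant is $\kappa(f)$. The function $u$ is unique up to an additive constant, and $\mathrm du$ depends continuously on the weights.

Pay $u(T)-u(S)$ to a player with marginal value $f$. This rule satisfies A1 and A2. It satisfies A3 because $\mathrm D\rho^*z=(\mathrm Dz)\circ\rho$.

By (8.2), the process
$$
\mathcal I_t(f)-u(X_t)+u(X_0)-\kappa(f)\,t=\mathcal I_t(z)-\int_0^t\mathrm Dz(X_s)\,ds
$$
is a martingale. The law of $X_t$ tends to $\pi$ from every initial state, which gives (4.1). If $T$ is recurrent, then $\tau$ is integrable, and optional stopping gives (4.2).

**Passing to flows.** The proof of Lemma 3.3 applies with moves in place of edges, except that its last paragraph requires $e$ to have no opposite move.

To remove this requirement, consider the network on $\mathcal V\times\mathbb Z_3$ with moves $(x,c)\to(y,c+1)$ of weight $\lambda(x,y)$ and moves $(x,c)\to(x,c+1)$ of weight $1$. It reduces to $G$ and has no pair of opposite moves. The invariance (3.2) was proved before additivity. It expresses $\psi_e$ as the sum of the corresponding functions for the three lifts of $e$, which are additive. So Lemma 3.3 holds for directed networks.

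**Uniqueness.** By (8.2), we must show that $\Psi^G_{S,T}(z)=0$ whenever $\mathrm Dz$ is constant. As before, it suffices to treat rational weights. Step 1 of the preceding proof, applied to each move and with all ordered pairs joined inside fibers, lets us assume that all weights equal $\varepsilon$. Then $\sum_yz(x,y)=r$ does not depend on $x$.

Let $G_1$ have states $\mathcal V\times\mathbb Z_3$, horizontal moves $(x,c)\to(y,c)$ copied from $G$, and vertical moves $(x,c)\to(x,c\pm1)$, all of weight $\varepsilon$. Let $z_1$ be the pullback of $z$ under the reduction $G_1\to G$.

Let $s_0$ be the indicator of the moves $(x,c)\to(x,c+1)$. For a horizontal move $e$, obtain $s_e$ from $s_0$ by replacing the selected move at the tail of $e$ with $e$. Then
$$
z_1=rs_0+\sum_{e\ \text{horizontal}}z_1(e)\,(s_e-s_0).
$$
It is thus enough to show that $\Psi^{G_1}$ vanishes on $ts$, for $t\in\mathbb R$ and $s$ equal to $s_0$ or some $s_e$. Each such $s$ selects exactly one move out of every state. The unselected moves include all moves $(x,c)\to(x,c-1)$ and an entire copy of $G$, so they form a rooted network.

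Define $H$ on $\mathcal V(G_1)\times\mathbb Z_3$ by the following moves of weight $\varepsilon$:
$$
(p,a)\to(q,\,a+s(p,q))\ \text{ for each move }(p,q)\text{ of }G_1,\qquad (p,a)\to(p,a+2).
$$
The projection $\rho$ to $G_1$ is a reduction. So is the map $\beta(p,a)=a$ onto the network on $\mathbb Z_3$ with all six moves. Indeed, each state has one move adding $1$ to $a$ and one adding $2$, and each fiber of $\beta$ consists of the unselected moves.

We have $\rho^*s=\beta^*\zeta$, where $\zeta$ is the indicator of the moves $a\to a+1$. Hence
$$
\Psi^{G_1}_{p,q}(ts)=\Psi^H_{(p,0),(q,0)}\big(\beta^*(t\zeta)\big)=\Psi_{0,0}(t\zeta)=0.
$$
If $G$ is strongly connected, so are all the networks and fibers used here. This proves the last assertion of the theorem. ∎

### Proof of Theorem 5.1

By (3.1), pullback along a reduction maps eigenfunctions of $\mathrm L$ to eigenfunctions with the same eigenvalue. So (5.1) satisfies (3.2). It is linear, and it is continuous in the weights because $\gamma$ is continuous. We prove the converse in four steps.

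**Step 1: reduction to eigenfunctions.** Let $\Psi$ be a flow rule, and put $A^G_{S,T}(u)=\Psi^G_{S,T}(\mathrm du)$. For rational weights, Lemma 3.4 gives $\Psi^G_{S,T}(f)=A^G_{S,T}(u_f)$. By continuity this holds for all weights. For any reduction,
$$
A^{G'}_{p,q}(u\circ\rho)=A^G_{\rho(p),\rho(q)}(u).
$$

For $\sigma>0$, let $B_\sigma$ be the network on $\{-1,1\}$ with weight $\sigma/2$, and let $\iota$ be the identity function on it. Put $g(\sigma)=\frac12A^{B_\sigma}_{-1,1}(\iota)$, which is continuous in $\sigma$. Exchanging the two states is a reduction, so
$$
A^{B_\sigma}_{c,c'}(\iota)=g(\sigma)(c'-c)\qquad\text{for all }c,c'.
$$
We shall show that on every network
$$
\mathrm L\varphi=\sigma\varphi,\ \sigma>0\quad\Longrightarrow\quad A^G_{S,T}(\varphi)=g(\sigma)\big(\varphi(T)-\varphi(S)\big). \tag{8.3}
$$
Expanding $u_f$ in eigenfunctions then gives (5.1) with $\gamma(\sigma)=g(\sigma)/\sigma$.

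**Step 2: averaging over fibers.** Let $\rho:H\to G$ be a reduction whose fibers are complete graphs on $m$ states, with arbitrary positive weights. For a function $h$ on $H$, let $\bar h(x)$ be its average over $\rho^{-1}(x)$. We claim that
$$
A^G_{S,T}(\bar h)=\frac1{m^2}\sum_{p\in\rho^{-1}(S)}\ \sum_{q\in\rho^{-1}(T)}A^H_{p,q}(h). \tag{8.4}
$$

We use a version of the interchange process. Let $(x,y)$ be an edge of $G$ in its reference orientation. The matrix $\lambda_H(p,q)$, for $p\in\rho^{-1}(x)$ and $q\in\rho^{-1}(y)$, has all row and column sums equal to $\lambda(x,y)$. By Birkhoff's theorem on doubly stochastic matrices, it equals $\sum_b\theta_b\mathbf 1\{q=b(p)\}$ with $\theta_b\ge0$, where $b$ ranges over the bijections $\rho^{-1}(x)\to\rho^{-1}(y)$.

Let $K$ have the states $(x,\alpha)$, where $\alpha:\{1,\dots,m\}\to\rho^{-1}(x)$ is a bijection. Join $(x,\alpha)$ to $(y,b\circ\alpha)$ with weight $\theta_b$. For each transposition $(p\,q)$ of $\rho^{-1}(x)$, join $(x,\alpha)$ to $(x,(p\,q)\circ\alpha)$ with weight $\lambda_H(p,q)$.

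The maps $\rho_0(x,\alpha)=x$ onto $G$ and $\rho_j(x,\alpha)=\alpha(j)$ onto $H$, for $1\le j\le m$, satisfy (R1) by construction. They satisfy (R2) because the permutations of a set, and also those fixing a given point, are generated by the transpositions among them. Since
$$
\bar h\circ\rho_0=\frac1m\sum_{j=1}^mh\circ\rho_j,
$$
we obtain, for all states $(S,\alpha)$ and $(T,\alpha')$ of $K$,
$$
A^G_{S,T}(\bar h)=\frac1m\sum_{j=1}^mA^H_{\alpha(j),\alpha'(j)}(h).
$$
Averaging over $\alpha$ and $\alpha'$ independently proves (8.4).

**Step 3: eigenfunctions with rational values.** Suppose that $\varphi$ takes rational values. The weights and $\sigma$ may be irrational. We couple $G$ with $B_\sigma$, in the manner of the intertwinings of Diaconis and Fill (1990), but so that both projections are reductions.

For a small rational $\delta>0$ and $c=\pm1$, put $\mu_c(x)=\frac12(1+c\delta\varphi(x))>0$. Define, for $y\ne x$,
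$$
\begin{aligned}
J(x,c;y,c)&=\lambda(x,y)\min\{\mu_c(x),\mu_c(y)\},\\
J(x,c;y,-c)&=\lambda(x,y)\big(\mu_c(x)-\mu_c(y)\big)^+,\\
J(x,c;x,-c)&=\tfrac\sigma2\mu_c(x)-\sum_{y\neq x}J(x,c;y,-c).
\end{aligned}
$$
The first two expressions are symmetric in the two pairs, since $\mu_1+\mu_{-1}=1$. So is the third, because
$$
J(x,1;x,-1)-J(x,-1;x,1)=\tfrac\delta2\big(\sigma\varphi(x)-\mathrm L\varphi(x)\big)=0.
$$
The third expression tends to $\sigma/4$ as $\delta\to0$, so we may assume it is positive.

Choose $m$ such that all the numbers $m\mu_c(x)$ are integers. Let $H$ consist of $m\mu_c(x)$ copies of each pair $(x,c)$. Join distinct copies of the same pair with weight $1$. Join copies of different pairs $(x,c)$ and $(y,c')$ with weight
$$
\frac{J(x,c;y,c')}{m\,\mu_c(x)\,\mu_{c'}(y)}.
$$

The total weight from one copy of $(x,c)$ to all copies of $(y,c')$ is $J(x,c;y,c')/\mu_c(x)$. Hence its total weight to the states over $y\ne x$ is $\lambda(x,y)$, and its total weight to the states of sign $-c$ is $\sigma/2$. The fiber over $x$ is a complete graph on $m$ states. The states of a given sign form a connected graph, because $G$ is connected. So the first coordinate is a reduction onto $G$, and the sign is a reduction onto $B_\sigma$.

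Let $h$ be the sign function on $H$. Then $A^H_{p,q}(h)=g(\sigma)(h(q)-h(p))$ and $\bar h=\delta\varphi$. Now (8.4) gives (8.3).

**Step 4: arbitrary eigenfunctions.** We perturb the weights to make the eigenfunction rational. Let $F$ be the set of edges on which $\mathrm d\varphi\ne0$. Let $W$ be the space of functions whose gradient vanishes off $F$ and whose sum over each component of $(\mathcal V,F)$ is zero. Summing $\mathrm L\varphi=\sigma\varphi$ over a component shows that $\varphi\in W$. The space $W$ is defined by rational equations, so there are rational-valued $\varphi_l\in W$ with $\varphi_l\to\varphi$.

Since $\varphi_l-\varphi$ sums to zero on each component, there are flows $\eta_l\to0$, supported on $F$, with $\sum_y\eta_l(y,x)=\sigma(\varphi_l-\varphi)(x)$. For large $l$, put
$$
\lambda_l=\frac{\lambda\,\mathrm d\varphi+\eta_l}{\mathrm d\varphi_l}\ \text{ on }F,\qquad \lambda_l=\lambda\ \text{ off }F.
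$$
These weights are symmetric, tend to $\lambda$, and are positive on the same edges. Their Laplacians satisfy $\mathrm L_l\varphi_l=\sigma\varphi+\sigma(\varphi_l-\varphi)=\sigma\varphi_l$. Step 3 applies to $(\lambda_l,\varphi_l)$. The rule is linear in the flow and continuous in the weights, hence jointly continuous, and (8.3) follows in the limit. This proves (i).

**Proof of (ii).** Consider the weighted graph on $2^M$. The functions $\omega_B(R)=(-1)^{|B\cap R|}$, for $B\subseteq M$, form an orthogonal basis of eigenfunctions. Their eigenvalues are $2\lambda_B$, where $\lambda_B=\sum_{j\in B}\lambda_j$. For $i\notin R$, we have $\mathrm d^*\chi_{(R,R\cup\{i\})}=\lambda_i(\mathbf 1_{R\cup\{i\}}-\mathbf 1_R)$. Expanding in this basis gives
$$
\Psi_{\emptyset,T}\big(\chi_{(R,R\cup\{i\})}\big)=\lambda_i2^{1-|M|}\sum_{B\ni i}\gamma(2\lambda_B)\,\omega_B(R)\big(1-\omega_B(T)\big). \tag{8.5}
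$$

Suppose the rule is monotone, and take $T=\{i\}$ and $R=M\setminus\{i\}$. Since $M$ and the weights are arbitrary,
$$
\sum_{B\subseteq\{1,\dots,l\}}(-1)^{|B|}\,\gamma\Big(\sigma+\sum_{j\in B}h_j\Big)\ge0\qquad\text{for all } l\ge0\text{ and }\sigma,h_1,\dots,h_l>0.
$$
Bernstein's theorem in its finite-difference form (Widder, 1941, Chapter IV) states that a continuous function on $(0,\infty)$ with this property has the form $\gamma(\sigma)=\int_{[0,\infty)}e^{-t\sigma}\nu(dt)$ with $\nu\ge0$. On an undirected network $\mathrm Df=-\mathrm d^*f$, so $\mathbb E_x\,\mathrm Df(X_t)=-e^{-t\mathrm L}\mathrm d^*f(x)$. Thus (5.1) becomes (5.2).

For the converse it suffices to treat $\gamma(\sigma)=e^{-t\sigma}$. Put $r_j=e^{-2t\lambda_j}\le1$. For $i\in T$, the right side of (8.5) equals
$$
\lambda_i2^{1-|M|}\,r_i\Big[\prod_{j\ne i}\big(1+r_j\,\omega_{\{j\}}(R)\big)+\prod_{j\ne i}\big(1+r_j\,\omega_{\{j\}}(R)\,\omega_{\{j\}}(T)\big)\Big], \tag{8.6}
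$$
which is nonnegative.

**Proof of (iii).** On $B_\sigma$, formula (5.1) gives $\Psi_{S,T}(\mathrm dv)=\sigma\gamma(\sigma)\big(v(T)-v(S)\big)$. The stated condition is therefore equivalent to $\gamma(\sigma)=1/\sigma=\int_0^\infty e^{-t\sigma}\,dt$. For this $\gamma$, the function $w$ in (5.1) solves Poisson's equation. ∎
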